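# Optimal rates and counterexamples for the vanishing diffusion limit of a continuous neural network

Claude

*Autonomous unpublished manuscript*

## Abstract

Honda established the universal approximation property of a neural network governed by a nonlocal diffusion equation on an interval, and left open the limit in which the diffusion coefficient $\nu$ tends to zero. We study this limit for the whole set of networks whose weights have $L_2$ norm at most $n$, with inputs in a cube of dimension at least two.

For every Lipschitz activation, each such network is uniformly within $O(\nu^{1/4})$ of a diffusion-free network obeying the same bound. Conversely, if the activation is also bounded or positively homogeneous, each diffusion-free network is within $O(\nu^{1/4})$ of a diffusive one in mean square, for any given input distribution, once the bound is relaxed to any $n'>n$. The exponent $1/4$ is optimal in the first statement if the activation vanishes at zero, and in the second if it is non-affine with a Lipschitz derivative. Neither restriction in the converse can simply be dropped. For ReLU with $n'=n$ the error is at least of order $\nu^{1/5}$, and for suitable smooth Lipschitz activations the convergence is arbitrarily slow.

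**Mathematics Subject Classification:** 35B25; 41A25; 68T07

**Keywords:** PDE-based neural network; Vanishing diffusion; Feynman–Kac formula; Relaxed control; Lower bounds

## 1 Introduction

Describing a deep network by a differential equation has become common since the works of E [4] and Chen et al. [2]. Liu and Markowich [10] also made the width continuous, so that each layer becomes an integral operator. Honda [8] studied such a network with a diffusion term in the neuron variable. He established its universal approximation property for non-polynomial Lipschitz activations, and discussed its learnability through hypothesis sets with bounded weights.

The weights in that theorem depend on the diffusion coefficient $\nu>0$. For a fixed kernel, Corollary 1 of [8] gives convergence of the solution along a sequence $\nu_m\to0$, with no rate. The fate of the approximation property in this limit is left open in Remarks 5 and 10 of [8]. Convergence for fixed weights does not settle the matter, for two reasons.

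(i) The weights are chosen after $\nu$. They may oscillate on the scale $\sqrt\nu$, where diffusion is not a small perturbation. A diffusive network might therefore compute something that no diffusion-free network of the same size can.

(ii) A diffusion-free network keeps a separate memory in each of a continuum of neurons, whereas diffusion mixes neighboring neurons. Part of its expressive power might therefore be lost.

In this paper, we compare the hypothesis sets themselves. We construct a simulation in each direction and show that, for the usual activations, the two effects together are governed by the exponent $1/4$, provided the norm bound may be relaxed. We then give two examples in which this rate fails.

Sections 2 and 3 fix the notation and the model. Section 4 states the results, and Sect. 5 relates them to earlier work. Section 6 contains the constructions involving networks of finite width. The upper bounds are proved in Sect. 7 and the lower bounds in Sect. 8. The final section lists the remaining questions.

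## 2 Notations

We fix $T>0$ and an integer $J\ge2$, and put $I=(0,1)$, $I_j=((j-1)/J,j/J)$ and $K=[-1,1]^J$. The indicator function of $B$ is $\chi_B$. We write $(\cdot,\cdot)$ for the inner product of $L_2(I)$, and $\|\cdot\|$ for the $L_2$ norm over those time and neuron variables that are left free.

The activation $\phi:\mathbb R\to\mathbb R$ is always Lipschitz, with constant $L$. It is *positively homogeneous* if $\phi(\lambda s)=\lambda\phi(s)$ for $\lambda>0$. Positive constants $c,C$ may depend on $\phi,T,J$ and on the fixed parameters of a statement, such as $n,n'$. They never depend on $\nu$, on the weights, or on the $p$ and $P$ below.

For $\mathcal A,\mathcal B\subset C(K)$ and $2\le p<\infty$, define

$$\mathcal E_p(\mathcal A,\mathcal B)=\sup_P\,\sup_{f\in\mathcal A}\,\inf_{g\in\mathcal B}\|f-g\|_{L_p(P)},$$

where $P$ ranges over probability measures on $K$. Define $\mathcal E_\infty$ in the same way with the maximum norm. Thus $\mathcal E_2\le\mathcal E_p\le\mathcal E_\infty$.

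Let $S_t=e^{\nu t\partial_x^2}$ be the Dirichlet heat semigroup on $I$, with $S_t$ the identity if $\nu=0$. Put $h(t)=1-S_t1$. For every interval $B\subset I$,

$$|B|-(S_t\chi_B,\chi_B)\le3\sqrt{\nu t},\qquad \|h(t)\|^2\le\int_Ih(t)\,dx\le3\sqrt{\nu t}.\tag{2.1}$$

Indeed, the first quantity is at most the integral over $x\in B$ of the probability that Brownian motion with generator $\nu\partial_x^2$, started at $x$, leaves $B$ by time $t$. This is at most twice the expected running maximum $2\sqrt{\nu t/\pi}$. The second estimate is the case $B=I$, together with $0\le h\le1$.

For $\nu>0$, Young's inequality gives $\|S_tg\|\le(\nu t)^{-1/8}\|g\|_{L_{4/3}}$. Hölder's inequality in time, with exponents $4$ and $4/3$, then yields

$$\Big\|\int_0^tS_{t-s}|g(s)|^{3/2}\,ds\Big\|\le C\nu^{-1/8}\|g\|^{3/2},\qquad g\in L_2((0,T)\times I).\tag{2.2}$$

## 3 Formulation: networks with and without diffusion

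An input $\xi\in K$ is encoded as $u_0=\sum_j\xi_j\chi_{I_j}$. The weights are $w_0\in L_2(I)$ and $w_1\in L_2((0,T)\times I\times I)$, and $W(t)$ denotes the integral operator with kernel $w_1(t)$. We call $w_1(t,x,\cdot)$ the *row* at $x$. The network of [8] is

$$u_t-\nu u_{xx}=\phi(z),\quad z=Wu,\quad u(0)=u_0,\quad u=1\ \text{on }\partial I.\tag{3.1}$$

For $\nu=0$ the boundary condition is omitted. In both cases (3.1) means $u=\mathcal U_\nu[Wu]$, where

$$\mathcal U_\nu[\zeta](t)=S_tu_0+h(t)+\int_0^tS_{t-s}\phi(\zeta(s))\,ds.$$

Picard iteration gives a unique solution in $C([0,T];L_2(I))$. The *output* is $f(\xi)=(w_0,u(T;\xi))$, and the *size* of the network is $\max\{\|w_0\|,\|w_1\|\}$. Let $\mathscr F_\nu(n)$ be the set of outputs of networks of size at most $n$. For $\nu>0$, these are the hypothesis sets (8.3) of [8].

**Lemma 1** *For every $\nu\ge0$ and every network of size at most $n$,*

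$$\|u(t;\xi)\|\le C,\qquad\|u(t;\xi)-u(t;\xi')\|\le C|\xi-\xi'|.$$

*Moreover, if $\zeta\in L_2((0,T)\times I)$ and $U=\mathcal U_\nu[\zeta]$, then*

$$\sup_t\|u(t)-U(t)\|\le C\|WU-\zeta\|.\tag{3.2}$$

*Proof* Since $S_t$ is a contraction,

$$\|u(t)-U(t)\|\le L\int_0^t\big(\|w_1(s)\|\,\|u(s)-U(s)\|+\|(WU-\zeta)(s)\|\big)\,ds.$$

As $\int_0^T\|w_1(s)\|\,ds\le n\sqrt T$, Gronwall's inequality gives (3.2). The other two estimates follow in the same way. □

We call $WU-\zeta$ the *residual*.

*Remark 1* When $\nu=0$, only the measure structure of $I$ matters. By the isomorphism theorem for standard probability spaces, we may replace $I$ by any nonatomic standard probability space divided into $J$ parts of measure $1/J$, with $u_0=\xi_j$ on the $j$th part.

## 4 Main results

Throughout, $n>0$ is fixed. The estimates in Theorems 1, 2 and 3(i) are asserted for all sufficiently small $\nu>0$.

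**Theorem 1** *Let $\phi$ be Lipschitz.*

(i) *We have $\mathcal E_\infty(\mathscr F_\nu(n),\mathscr F_0(n))\le C\nu^{1/4}$.*

(ii) *If $\phi$ is positively homogeneous and $n'>n$, then $\mathcal E_\infty(\mathscr F_0(n),\mathscr F_\nu(n'))\le C\nu^{1/4}$.*

(iii) *If $\phi$ is bounded and $n'>n$, then for $2\le p<\infty$,*

$$\mathcal E_p(\mathscr F_0(n),\mathscr F_\nu(n'))\le C\sqrt p\,\nu^{1/4},\qquad\mathcal E_\infty(\mathscr F_0(n),\mathscr F_\nu(n'))\le C\nu^{1/4}\sqrt{\log(1/\nu)}.$$

(iv) *If $\phi$ is the sum of a positively homogeneous function and a bounded function, then for every $\varepsilon>0$ there is an $n'$, independent of $\nu$, such that $\mathcal E_\infty(\mathscr F_0(n),\mathscr F_\nu(n'))\le C\nu^{1/4-\varepsilon}$.*

The following lower bounds hold however large the fixed bound $n'$ is.

**Theorem 2** *Let $\phi$ be Lipschitz and let $n'>0$ be arbitrary.*

(i) *If $\phi(0)=0$, then $\mathcal E_2(\mathscr F_\nu(n),\mathscr F_0(n'))\ge c\nu^{1/4}$.*

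(ii) *If $\phi$ is not affine and has a Lipschitz derivative, then $\mathcal E_2(\mathscr F_0(n),\mathscr F_\nu(n'))\ge c\nu^{1/4}$.*

The next theorem shows that the simulation by diffusive networks needs both a relaxed bound and some condition on $\phi$.

**Theorem 3** (i) *If $\phi(s)=\max\{s,0\}$, then $\mathcal E_2(\mathscr F_0(n),\mathscr F_\nu(n))\ge c\nu^{1/5}$.*

(ii) *Let $\omega(\nu)>0$ tend to zero as $\nu\to0$. There are a non-polynomial $1$-Lipschitz function $\phi\in C^\infty(\mathbb R)$ and a sequence $\nu_k\to0$ such that*

$$\mathcal E_2(\mathscr F_0(n),\mathscr F_{\nu_k}(k))\ge\omega(\nu_k)\qquad(k=1,2,\dots).$$

Convergence itself always holds.

**Corollary 1** *For every Lipschitz $\phi$, the sets $\mathscr F_\nu(n)$ converge to $\mathscr F_0(n)$ in the Hausdorff distance of $C(K)$ as $\nu\to0$.*

Table 1 lists the consequences for the two-sided distance

$$d_p=\max\{\mathcal E_p(\mathscr F_\nu(n),\mathscr F_0(n')),\ \mathcal E_p(\mathscr F_0(n),\mathscr F_\nu(n'))\}.$$

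**Table 1** Rates for common activations

| Activation | Bound $n'$ | Result |
|---|---|---|
| ReLU, leaky ReLU | any $n'>n$ | $d_p\asymp\nu^{1/4}$, $2\le p\le\infty$ |
| tanh, logistic, sine | any $n'>n$ | $d_p\asymp\nu^{1/4}$ for each fixed $2\le p<\infty$ |
| softplus, GELU, SiLU | large, depending on $\varepsilon$ | $c\nu^{1/4}\le d_p\le C\nu^{1/4-\varepsilon}$, $2\le p\le\infty$ |
| ReLU | $n'=n$ | $d_2\ge c\nu^{1/5}$ |

*Remark 2* By Corollary 1, a target $F\in C(K)$ can be approximated to each accuracy by weights that stay bounded as $\nu\to0$ exactly when it lies in the closure of $\bigcup_n\mathscr F_0(n)$. If $\phi(0)=0$, this forces $F(0)=0$. For ReLU, it forces $F$ to be positively homogeneous. For such activations, the universal approximation property therefore does not survive the limit.

## 5 Comparison with existing works

The closest result is Corollary 1 of [8], which concerns one kernel at a time. Boundary layers of width $\sqrt\nu$ and $L_2$ norm $\nu^{1/4}$ are classical in singular perturbation theory [9], and Theorem 2(i) is an instance of this phenomenon. The same exponent in Theorems 1(ii)–(iii) and 2(ii) has a different origin: the diffusive network has about $\nu^{-1/2}$ separate memory cells. We know of no earlier rate for the convergence of these hypothesis sets.

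Several works compare infinite and finite width in the absence of diffusion. Liu and Markowich [10] prove convergence, without a rate, for uniformly bounded kernels that converge almost everywhere. Rates for graphon neural differential equations are obtained in [14] under regularity assumptions on the graphon. Sampling neurons goes back to Maurey and Barron [1], and was extended to multilayer networks by E and Wojtowytsch [5] and Chen [3]. Chen obtains the mean square rate $N^{-1/2}$ at width $N$ and fixed depth when the rows are uniformly bounded or the activation is homogeneous. Our Lemmas 3 and 4 adapt these sampling and rescaling ideas to (3.1). Lemma 5 uses the multilevel Monte Carlo method of Heinrich [7] and Giles [6] to treat merely square-integrable kernels with unbounded, nonhomogeneous activations.

The Feynman–Kac formula has been applied to networks by Wang et al. [12], where diffusion acts on the input variable. Here it acts on the neuron variable. The fast switching in Lemma 2 is the chattering principle of relaxed control [13].

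The main new ingredients are the following.

(i) A diffusion-free network whose neurons are excursions of reflected Brownian motion. It simulates (3.1) with no increase in size.

(ii) An embedding of networks of finite width into (3.1), in which the proportions of the neuron types themselves follow the heat flow.

(iii) The lower bounds in Theorems 2(ii) and 3, which hold against all admissible time-dependent kernels.

## 6 Preliminary results

A *cell network* is a diffusion-free network of the following kind. The interval $I$ is divided into finitely many intervals $B_1,\dots,B_N$, each contained in some $I_j$. The weight $w_0$ is constant on each $B_i$, and $w_1(t)$ is constant on each $B_i\times B_l$. Thus a cell network is a neural ODE of width $N$. Its *mesh* is $\min_i|B_i|$.

**Lemma 2** *Let $\nu>0$, and consider a cell network of size at most $n$ and mesh at least $\mu$. Suppose that $\rho=1-6\sqrt{\nu T}/\mu>0$ and $n'>n/\rho$. Then its output is within $C\nu^{1/4}$ of $\mathscr F_\nu(n')$ in $C(K)$, where $C$ does not depend on the cells.*

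*Proof* Let $\mathfrak S$ be the space of functions constant on each cell, and let $Q$ be the orthogonal projection onto it. The matrix $G_{il}=(S_t\chi_{B_i},\chi_{B_l})$ is symmetric, has nonnegative entries, and satisfies $\sum_lG_{il}\le|B_i|$. By (2.1), every $v\in\mathfrak S$ with values $v_i$ satisfies

$$(S_tv,v)\ge\sum_i(2G_{ii}-|B_i|)v_i^2\ge\rho\|v\|^2.$$

Hence $R_t=(QS_t|_{\mathfrak S})^{-1}Q$ is well defined, and

$$\|R_t\|_{\rm op}\le1/\rho,\qquad R_tS_tv=v\quad(v\in\mathfrak S).\tag{6.1}$$

Now let $v(t)\in\mathfrak S$ be the solution of the cell network, let $g_i(t)$ be its row on $B_i$, and put $z_i=(g_i,v)$. Set $g_0=0$ and $z_0=0$. The functions $p_0=h(t)$ and $p_i=S_t\chi_{B_i}$ are nonnegative and sum to one. We can therefore choose measurable partitions $\{D_i^k\}_{i=0}^N$ of $(0,T)\times I$ such that $\chi_{D_i^k}\to p_i$ weakly* in $L_\infty$ as $k\to\infty$. For example, divide each rectangle of a fine grid in proportion to the integrals of the $p_i$ over it. Define

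$$w_1^k(t,x,\cdot)=R_t^*g_i(t),\qquad\zeta^k(t,x)=z_i(t)\qquad\text{for }(t,x)\in D_i^k.$$

Because $\int_Ip_i\,dx\le|B_i|$ for $i\ge1$, we have $\limsup_k\|w_1^k\|\le n/\rho<n'$.

The functions $\phi(\zeta^k)$ converge weakly in $L_2((0,T)\times I)$ to

$$\sum_{i=0}^Np_i\phi(z_i)=S_tv'(t)+\phi(0)h(t).$$

For fixed $\nu>0$, the Duhamel integral maps this space boundedly into $H^1(0,T;L_2)\cap C([0,T];H_0^1)$, and hence compactly into $C([0,T];L_2)$. Since $S_{t-s}S_s=S_t$, it follows that

$$U^k:=\mathcal U_\nu[\zeta^k]\longrightarrow S_tv(t)+h(t)+\phi(0)\int_0^tS_{t-s}h(s)\,ds$$

in $C([0,T];L_2)$. The convergence is uniform in $\xi$, because the maps $\xi\mapsto U^k$ have a Lipschitz constant independent of $k$. By (2.1), $\sup_{t,\xi}\|U^k(t)-S_tv(t)\|\le C\nu^{1/4}$ for large $k$.

By (6.1), the residual equals $W^k(U^k-S_tv)$. Lemma 1 shows that the solution with kernel $w_1^k$ is within $C\nu^{1/4}$ of $S_tv(t)$. Take $R_T^*w_0$ as output weight. Its norm is at most $n/\rho$, and $(R_T^*w_0,S_Tv(T))=(w_0,v(T))$. □

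We next approximate diffusion-free networks by cell networks. For a diffusion-free network of size at most $n$, put $a(y)=\|w_1(\cdot,y,\cdot)\|$, so that $\|a\|\le n$. For almost every $y$, Lemma 1 gives

$$u(t,y)=u_0(y)+\int_0^t\phi(z(s,y))\,ds,\qquad\int_0^T\|z(s,y;\cdot)\|_{W^{1,\infty}(K)}\,ds\le Ca(y).\tag{6.2}$$

We use a standard consequence of symmetrization and Khintchine's inequality. If $Z_l$ are independent random elements of a closed subspace $\mathcal X$ of an $L_p$ space, $2\le p<\infty$, then

$$\mathbb E\Big\|\sum_l(Z_l-\mathbb EZ_l)\Big\|_{\mathcal X}^2\le4p\sum_l\mathbb E\|Z_l\|_{\mathcal X}^2.\tag{6.3}$$

**Lemma 3** *Let $(\mathcal X,\mathcal Y)$ be either $(L_p(P),L_p(P))$ with $2\le p<\infty$, or $(W^{1,p}(K),C(K))$ with $p=2J$. Suppose that a diffusion-free network of size at most $n$ satisfies $\|u(t,y;\cdot)\|_{\mathcal X}\le\Gamma$ for all $t$ and almost all $y$. Let $n'>n$, and let $N$ be a multiple of $J$. Then some cell network of mesh $1/N$ and size at most $n'$ approximates its output within $C\Gamma\sqrt{p/N}$ in $\mathcal Y$.*

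*Proof* Divide $I$ into $N$ equal cells, and draw $y_i\in B_i$ uniformly and independently. By (6.3), every $g\in L_2(I)$ satisfies

$$\mathbb E\Big\|\frac1N\sum_lg(y_l)u(t,y_l)-(g,u(t))\Big\|_{\mathcal X}^2\le\frac{4p\Gamma^2}N\|g\|^2.\tag{6.4}$$

Put $\hat w_1(t)=w_1(t,y_i,y_l)$ on $B_i\times B_l$ for $i\ne l$, and $\hat w_1(t)=0$ on $B_i\times B_i$. Let $\bar w_0=w_0\chi_{\{|w_0|\le\eta\sqrt N\}}$, with $\eta>0$ chosen below, and put $\hat w_0=\bar w_0(y_i)$ on $B_i$. Taking $\zeta=z(t,y_i)$ on $B_i$ gives $U=\mathcal U_0[\zeta]=u(t,y_i)$ there.

Let $d_i(t)$ be the residual on $B_i$. Condition on $y_i$ and apply (6.4) to $g=w_1(t,y_i,\cdot)\chi_{I\setminus B_i}$. The omitted integral over $B_i$ has $\mathcal X$-norm at most $\Gamma N^{-1/2}\|w_1(t,y_i,\cdot)\|$. For the output, apply (6.4) to $\bar w_0$ and use $\int_I|w_0-\bar w_0|\le n^2/(\eta\sqrt N)$. We find that

$$\Theta:=\frac1N\sum_i\int_0^T\|d_i(t)\|_{\mathcal X}^2\,dt+\|(\hat w_0,U(T))-f\|_{\mathcal X}^2$$

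satisfies $\mathbb E\Theta\le C(p+\eta^{-2})\Gamma^2/N$.

Write $n^2/n'^2=1-3\delta$. Since $\mathbb E\|\hat w_1\|^2\le n^2$, the event $\|\hat w_1\|>n'$ has probability at most $1-3\delta$. The variable $\|\hat w_0\|^2$ has mean at most $n^2$ and variance at most $N^{-1}\int_I\bar w_0^4\le\eta^2n^2$. For a small $\eta$ depending only on $n,n'$, the event $\|\hat w_0\|>n'$ thus has probability at most $\delta$. The same holds for the event $\Theta>\mathbb E\Theta/\delta$.

Choose a realization outside these three events. Apply (3.2) for each $\xi$, followed by Minkowski's inequality in the first case and the Sobolev embedding in the second. The error in $\mathcal Y$ is at most $C\sqrt\Theta$. □

**Lemma 4** *Let $\phi$ be positively homogeneous and $n'>n$. Every $f\in\mathscr F_0(n)$ is the output of a diffusion-free network of size at most $n'$ whose solution satisfies $\|\tilde u(t,y;\cdot)\|_{W^{1,\infty}(K)}\le C$ for all $t$ and almost all $y$.*

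*Proof* Let $0<\delta\le1/(2J)$, and put $\sigma=(1-\delta+\delta^2a^2/n^2)^{1/2}$. Then $(1-\sigma)^2\le\delta^2(1+a^2/n^2)$, so $\|1-\sigma\|^2\le2\delta^2$. Equip $I$ with the measure $\sigma^2dx$, and attach to $I_j$ a new interval $I_j'$ of length

$$r_j=\frac1J-\int_{I_j}\sigma^2dx\ge\frac\delta{2J}.$$

The resulting space is admissible by Remark 1. For $g\in L_2(I)$, define

$$\tilde g=g/\sigma\ \text{ on }I,\qquad\tilde g=r_j^{-1}\int_{I_j}(1-\sigma)g\,dx\ \text{ on }I_j'.$$

By the Cauchy–Schwarz inequality, the squared norm of $\tilde g$ in the new space is at most $(1+4J\delta)\|g\|^2$.

Put $\tilde u=u_0+(u-u_0)/\sigma$ on $I$ and $\tilde u=\xi_j$ on $I_j'$. The inner product of $\tilde g$ and $\tilde u$ in the new space is

$$(g,\sigma u_0)+(g,u-u_0)+(g,(1-\sigma)u_0)=(g,u).$$

At $x\in I$, use the row $\tilde g/\sigma(x)$ with $g=w_1(t,x,\cdot)$. Use zero rows on the $I_j'$, and use $\tilde w_0$ as output weight. By homogeneity, $\tilde u$ solves the new equation. The output is $f$, and the size is at most $n\sqrt{1+4J\delta}$, which is less than $n'$ for small $\delta$. The required bound follows from (6.2) and $a/\sigma\le n/\delta$. □

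**Lemma 5** *Let $\phi$ be as in Theorem 1(iv), and fix $k\in\mathbb N$. There are $n_1,c_0>0$, depending only on $n,k,J$, with the following property. For every $f\in\mathscr F_0(n)$, every integer $q\ge2$, every $P$ and every $2\le p<\infty$, some cell network of size at most $n_1$ and mesh at least $c_0q^{-2k-2}$ approximates $f$ within $C\sqrt p\,q^{-k}$ in $L_p(P)$. The constant $C$ does not depend on $q$.*

*Proof* For $\kappa\ge1$, put $\psi_\kappa(s)=(\phi(\kappa s)-\phi(0))/\kappa$. Then $|\psi_\kappa(s)|\le L|s|$ and $|\psi_\kappa-\psi_{\kappa'}|\le C/\min\{\kappa,\kappa'\}$. Define $\lambda=(1+a^2)^{1/2}$, $A=\|\lambda\|^2\le1+n^2$, and

$$b(t)=u_0+t\phi(0),\qquad V_\kappa(t,y)=\int_0^t\psi_\kappa\big(z(s,y)/\lambda(y)\big)\,ds.$$

By (6.2), $u=b+\lambda V_\lambda$ and $|V_\kappa|\le C$. Put $\kappa_r(y)=\min\{\lambda(y),q^r\}$, $D_0=V_{\kappa_0}$ and $D_r=V_{\kappa_r}-V_{\kappa_{r-1}}$ for $1\le r\le k$. Then $|D_r|\le Cq^{1-r}$ and $|V_\lambda-V_{\kappa_k}|\le Cq^{-k}$. Consequently,

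$$(g,u)=(g,b)+\sum_{r=0}^k(g,\lambda D_r)+O(q^{-k}\|g\|).\tag{6.5}$$

At level $r$, draw $N_r=q^{2(k+1-r)}$ points with density $\lambda^2/A$, all independently. For each drawn point $y$ and each term $\pm V_\kappa$ in $D_r(t,y)$, create a cell of length $c_0/(N_r\kappa^2)$, where $c_0=1/(4J(k+1))$. Each length is at least $c_0q^{-2k-2}$, and their sum is at most $1/(2J)$. Place these cells at the left end of $I_1$. The remainder of $I_1$ and the intervals $I_2,\dots,I_J$ are *idle* cells.

Set $\zeta=\kappa z(t,y)/\lambda(y)$ on a sampled cell and $\zeta=0$ on idle cells. Then $U=\mathcal U_0[\zeta]$ equals $b+\kappa V_\kappa(t,y)$ and $b$, respectively. For $g\in L_2(I)$, let $\hat g=\pm A\kappa g(y)/(c_0\lambda(y))$ on a sampled cell. Choose its values on the idle cells so that $\int_{I_j}\hat g=\int_{I_j}g$ for each $j$. This gives

$$(\hat g,U)=(g,b)+\sum_{r=0}^k\frac A{N_r}\sum_{y\text{ at level }r}\frac{g(y)}{\lambda(y)}D_r(t,y).$$

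The $r$th term has mean $(g,\lambda D_r)$. Using (6.3), (6.5), $\mathbb E[g(y)^2/\lambda(y)^2]=\|g\|^2/A$ and $q^{2-2r}/N_r=q^{-2k}$, we obtain

$$\mathbb E\|\hat g\|^2\le C_0\|g\|^2,\qquad\mathbb E\|(\hat g,U(t))-(g,u(t))\|_{L_p(P)}^2\le Cpq^{-2k}\|g\|^2,\tag{6.6}$$

where $C_0$ depends only on $n,k,J$.

Use $\hat w_0$ as output weight, and zero rows on the idle cells. On a cell belonging to $y$, use the row $(\kappa/\lambda(y))\hat g$ with $g=w_1(t,y,\cdot)$, where the value of $g$ at the point $y$ itself is replaced by zero. Conditionally on $y$, this omission adds a bias of at most $N_r^{-1}|(g,\lambda D_r)|\le Cq^{-k}\|g\|$. Hence (6.6) holds conditionally on $y$.

The length of this cell times $(\kappa/\lambda(y))^2$ is $c_0/(N_r\lambda(y)^2)$, and $a(y)\le\lambda(y)$. We integrate (6.6) in time and sum over the cells. The expected squared size is bounded in terms of $n,k,J$. The expected squares of the $L_p(P)$ norms of $\|\hat WU-\zeta\|$ and of $(\hat w_0,U(T))-f$ are at most $Cpq^{-2k}$. By Markov's inequality, some realization satisfies all three bounds up to a factor of four. Lemma 1 completes the proof. □

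## 7 Proof of Theorem 1

### 7.1 Removing the diffusion

Let $u$ and $z$ belong to a diffusive network of size at most $n$. Let $X$ be Brownian motion on $[0,1]$ with generator $\nu\partial_x^2$, reflected at the endpoints and started from the uniform distribution. This process is stationary and reversible. Let $\tau_t$ be its last visit to $\partial I$ up to time $t$, with $\tau_t=0$ if there is none. Reversibility gives

$$\mathbb E[g(X_s)\chi_{\{\tau_t\le s\}}\mid X_t]=(S_{t-s}g)(X_t)\qquad(0\le s\le t).$$

In particular, $\mathbb P(\tau_t>0)\le3\sqrt{\nu t}$. We also obtain the Feynman–Kac formula $u(t,X_t)=\mathbb E[Y_t\mid X_t]$, where

$$Y_t=u_0(X_0)\chi_{\{\tau_t=0\}}+\chi_{\{\tau_t>0\}}+\int_{\tau_t}^t\phi(z(s,X_s))\,ds.\tag{7.1}$$

We would like to assign one neuron to each excursion of $X$ away from $\partial I$. There are infinitely many short excursions, so we keep only those that meet a time grid.

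Put $M=\lceil\nu^{-1/2}\rceil$, $\triangle t=T/M$ and $t_k=k\triangle t$. Enlarge the probability space by an independent uniform label $\ell\in\{1,\dots,J\}$. Let $A_0$ be the whole space. For $1\le k\le M$, let $A_k$ be the event that $X$ visits $\partial I$ during $(t_{k-1},t_k)$. Let $\Omega$ be the disjoint union of $A_0,\dots,A_M$, with the measure $m$ that equals $\mathbb P$ on each piece. Its total mass $\bar m$ satisfies

$$1\le\bar m\le1+3M\sqrt{\nu\triangle t}\le1+C\nu^{1/4}.\tag{7.2}$$

Assign the initial value $u_0(X_0)$ on $A_0$, and $\xi_\ell$ on the other pieces. Each coordinate $\xi_j$ then occupies mass $\bar m/J$, so $(\Omega,m/\bar m)$ is admissible by Remark 1.

A point of the $k$th piece is *active at time $t$* if its path avoids $\partial I$ on the closed interval between $t$ and $t_k$. Discard the null set of paths that lie in $\partial I$ at a grid time. The copies of a given path have the following properties.

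(a) At most one copy is active at time $t$. If $k<k'$ were both active, the path would avoid $\partial I$ on $[t_k,t_{k'}]$, contrary to the definition of $A_{k'}$.

(b) If $\tau_t=0$, the copy in $A_0$ is active.

(c) If $0<\tau_t<t-\triangle t$, the copy corresponding to the first grid time after $\tau_t$ is active.

Define $\Pi_t:L_2(I)\to L_2(\Omega,m)$ by $\Pi_tg=g(X_t)$ at active points and $\Pi_tg=0$ elsewhere. By (a), $\Pi_t$ is a contraction. Consider the diffusion-free network on $(\Omega,m/\bar m)$ given by

$$\tilde W(t)=\Pi_tW(t)\Pi_t^*,\qquad\tilde w_0=\Pi_Tw_0.$$

The $L_2$ norm of a kernel is the Hilbert–Schmidt norm of its operator, and the latter is unchanged when the measure is multiplied by a constant. Thus this network has size at most $n$.

Take $\zeta(t)=\Pi_tz(t)$ and $U=\mathcal U_0[\zeta]$. Let $\tilde Y_t$ be the value of $U(t)$ at the active copy, or zero if there is none. Then $(\Pi_t^*U(t))(X_t)=\mathbb E[\tilde Y_t\mid X_t]$. We compare $\tilde Y_t$ with (7.1) in three cases.

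- If $\tau_t=0$, then $\tilde Y_t=Y_t$.
- If $\tau_t>0$ and a copy is active, its active times up to $t$ form the interval $(\tau_t,t]$. Hence $\tilde Y_t-Y_t=\xi_\ell+\tau_t\phi(0)-1$.
- If no copy is active, then $\tau_t>0$ and $t-\tau_t\le\triangle t$ by (b) and (c).

In all cases,

$$|\tilde Y_t-Y_t|\le C\chi_{\{\tau_t>0\}}+\int_{(t-\triangle t)_+}^t|\phi(z(s,X_s))|\,ds.$$

Since each $X_s$ is uniform, we conclude that

$$\|\Pi_t^*U(t)-u(t)\|\le C\nu^{1/4}+\sqrt{\triangle t}\,\|\phi(z)\|\le C\nu^{1/4}.\tag{7.3}$$

The residual is $\Pi_tW(\Pi_t^*U-u)$, so it has norm at most $C\nu^{1/4}$. By Lemma 1, the new output is $\bar m^{-1}(w_0,\Pi_T^*U(T))+O(\nu^{1/4})$. By (7.2) and (7.3), this equals $f+O(\nu^{1/4})$ uniformly on $K$. This proves (i). □

### 7.2 Adding the diffusion

For (ii) and (iii), fix $n<n_1<n_2<n'$ and $\delta\in(0,1)$ with $n_2/(1-\delta)<n'$. Let $N$ be the largest multiple of $J$ such that $6N\sqrt{\nu T}\le\delta$. Then $N^{-1/2}\le C\nu^{1/4}$ for small $\nu$.

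If $\phi$ is positively homogeneous, apply Lemma 4 to pass from size $n$ to $n_1$. Then apply Lemma 3 with $\mathcal X=W^{1,2J}(K)$ to obtain a cell network of size at most $n_2$. Lemma 2 now gives (ii).

If $\phi$ is bounded, then $|u|\le1+T\sup|\phi|$. Lemma 3 with $\mathcal X=L_p(P)$ and Lemma 2 give the first estimate in (iii). For the second, let $P$ be uniform on a grid in $K$ with spacing comparable to $\nu$, and let $p\asymp\log(1/\nu)$ be the logarithm of the number of grid points. The maximum over the grid is at most $e$ times the $L_p(P)$ norm. Since the outputs are uniformly Lipschitz,

$$\mathcal E_\infty\le e\,\mathcal E_p+C\nu.\tag{7.4}$$

This proves (iii).

For (iv), choose $k$ with $k/(4k+4)>1/4-\varepsilon$, and take $n_1,c_0$ from Lemma 5. Let $q$ be the largest integer with $c_0q^{-2k-2}\ge12\sqrt{\nu T}$. Lemma 2 applies with $\rho\ge1/2$ and $n'=3n_1$, and gives $\mathcal E_p\le C\sqrt p\,\nu^{k/(4k+4)}$. The claim follows from (7.4). □

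*Proof of Corollary 1* One direction is Theorem 1(i). For the other, fix a diffusion-free network with solution $u$ and $z=Wu$. By strong continuity of the heat semigroup, $\mathcal U_\nu[z](t)\to u(t)$ in $L_2(I)$ for each $t$, boundedly. Dominated convergence and (3.2) show that the outputs with these same weights converge pointwise. The convergence is uniform by the Lipschitz bound in Lemma 1. Finally, $\mathscr F_0(n)$ is totally bounded by the Arzelà–Ascoli theorem, so finitely many networks suffice for each accuracy. □

## 8 Lower bounds and counterexamples

We first introduce a family of diffusion-free networks. For $\lambda\ge\sqrt{2J}$, put $B=(0,\lambda^{-2})$ and $\beta=n/\sqrt{3JT}$, and take

$$w_0=n\lambda\chi_B,\qquad w_1(t,x,y)=\beta\lambda\chi_B(x)\big(2J\chi_{(1/(2J),1/J)}(y)-J\chi_{I_2}(y)\big).$$

Both weights have norm $n$. Outside $B$, the solution is $u_0+t\phi(0)$. Hence $z=\beta\lambda(\xi_1-\xi_2)$ on $B$, and $\mathscr F_0(n)$ contains

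$$f_\lambda(\xi)=\frac n\lambda\big\{\xi_1+T\phi(\beta\lambda(\xi_1-\xi_2))\big\}.\tag{8.1}$$

We write $\mathbf e_1$ for the first coordinate vector of $\mathbb R^J$.

### 8.1 Proof of Theorem 2

If $\phi(0)=0$, every diffusion-free output vanishes at $\xi=0$. The diffusive network with $w_1=0$ and $w_0=nh(T)/\|h(T)\|$ takes the value $n\|h(T)\|$ there. For $\nu T\le1$, the reflection principle gives $h(T,x)\ge1/3$ on $(0,\sqrt{\nu T})$. Taking $P$ to be the point mass at zero proves (i).

For (ii), we show that every $f\in\mathscr F_\nu(n')$ satisfies

$$|f(\xi+\eta)-2f(\xi)+f(\xi-\eta)|\le C\nu^{-1/8}|\eta|^{3/2}\qquad(\xi\pm\eta\in K).\tag{8.2}$$

Put $d=u(\xi+\eta)-u(\xi)$ and $D=u(\xi+\eta)-2u(\xi)+u(\xi-\eta)$. The arguments of $\phi$ for the three inputs are $z+Wd$, $z$ and $z-Wd+WD$. Since $\phi$ and $\phi'$ are Lipschitz,

$$|\phi(s+r)-2\phi(s)+\phi(s-r)|\le C\min\{|r|,r^2\}\le C|r|^{3/2}.$$

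Thus $D$ solves the heat equation with zero initial and boundary values and a source bounded by $L|WD|+C|Wd|^{3/2}$. Lemma 1 gives $\|Wd\|\le C|\eta|$. By (2.2),

$$\|D(t)\|\le L\int_0^t\|w_1(s)\|\,\|D(s)\|\,ds+C\nu^{-1/8}|\eta|^{3/2},$$

and Gronwall's inequality proves (8.2).

Because $\phi$ is not affine, there are $s,r$ with $\kappa=|\phi(s+r)-2\phi(s)+\phi(s-r)|>0$. Take $\lambda=A\nu^{-1/4}$, $\xi=s\mathbf e_1/(\beta\lambda)$ and $\eta=r\mathbf e_1/(\beta\lambda)$. The second difference of $f_\lambda$ at these points has modulus $nT\kappa/\lambda$. By (8.2), that of any $f\in\mathscr F_\nu(n')$ is at most $CA^{-1/2}/\lambda$. For a large constant $A$, the functions therefore differ by at least $nT\kappa/(8\lambda)$ at one of the three points. The uniform measure on these points proves (ii). □

### 8.2 Proof of Theorem 3(i)

We compare the largest outputs at $\xi=(-1,\dots,-1)$, where $u_0=-1$. ReLU can only add a nonnegative function to the state, which partly cancels $u_0$. Concentrating that function reduces the cancellation but increases the loss by diffusion.

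First let $\nu=0$. Put $\gamma=n/\sqrt T$ and $g=\lambda\chi_B$, and let $r$ solve

$$r'=\gamma\|rg-1\|=\gamma\sqrt{1+r^2-2r/\lambda},\qquad r(0)=0.$$

Then $u=rg-1$ solves (3.1) with the kernel $w_1(t,x,y)=\gamma g(x)u(t,y)/\|u(t)\|$, whose norm is $n$. Take $w_0=nu(T)/\|u(T)\|$ and let $\lambda\to\infty$. Since $r(t)\to\sinh\gamma t$,

$$\sup_{f\in\mathscr F_0(n)}f(\xi)\ge n\cosh(n\sqrt T).\tag{8.3}$$

Now let $\nu>0$, and consider any network of size at most $n$. Its solution is $u=-1+2h+v$, where $v(t)=\int_0^tS_{t-s}\phi(z(s))\,ds\ge0$. Put

$$r=\|v(t)\|,\qquad m=\int_Iv(t)\,dx,\qquad R=\sqrt{1+r^2},\qquad\gamma=\|w_1(t)\|.$$

Lemma 1 gives $R\le C$. Since $\|v-1\|^2=R^2-2m$, (2.1) yields

$$\|u(t)\|\le R-m/R+C\nu^{1/4}.\tag{8.4}$$

The function $v$ vanishes on $\partial I$, so $\|v\|_{L_\infty}^2\le r\|v_x\|$. Together with $r^2\le m\|v\|_{L_\infty}$, this gives Nash's inequality [11] in the form $\|v_x\|^2\ge r^6/m^4$, whenever $r>0$. The function $r$ is absolutely continuous, and the energy identity gives

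$$r'\le\gamma\|u(t)\|-\nu r^5/m^4\tag{8.5}$$

almost everywhere on $\{r>0\}$.

Put $\theta=\operatorname{arsinh}r$, so that $\theta'=r'/R$. Combine (8.4), (8.5) and the inequality $x+y\ge x^{4/5}y^{1/5}$ for $x,y\ge0$. We get

$$\theta'\le(1+C\nu^{1/4})\gamma-\frac{\gamma m+\nu r^5m^{-4}}{R^2}\le(1+C\nu^{1/4})\gamma-c\nu^{1/5}\gamma^{4/5}r.$$

The final bound also holds almost everywhere on $\{r=0\}$, where $r'=0$. With $\mathcal I=\int_0^T\gamma^{4/5}r\,dt$, it follows that

$$\theta(T)\le n\sqrt T+C\nu^{1/4}-c\nu^{1/5}\mathcal I.\tag{8.6}$$

On the other hand, $r'\le C\gamma$, and Hölder's inequality gives

$$r(T)^{11/6}\le C\int_0^T\gamma r^{5/6}\,dt\le C\,\mathcal I^{5/6}\Big(\int_0^T\gamma^2dt\Big)^{1/6}\le C\,\mathcal I^{5/6}.$$

Thus either $\theta(T)\le n\sqrt T/2$ or $\mathcal I\ge c$. In both cases, using (8.6) in the second, $\theta(T)\le n\sqrt T-c\nu^{1/5}$ for small $\nu$. By (8.4), the output is at most

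$$n\cosh\theta(T)+C\nu^{1/4}\le n\cosh(n\sqrt T)-c\nu^{1/5}.$$

Comparison with (8.3) proves the claim. □

### 8.3 Proof of Theorem 3(ii)

By (8.1), a diffusion-free network of fixed size can use the shape of $\phi$ at arbitrarily large arguments. By (2.2), a diffusive network with fixed $\nu$ cannot. We place increasingly oscillatory pieces of $\phi$ far from the origin.

Starting from $\phi_0=0$, we construct

$$\phi_k(s)=\phi_{k-1}(s)+\Lambda_kg_k(s/\Lambda_k),$$

where $g_k\in C_0^\infty(1,2)$ is nonzero and $1$-Lipschitz, and $\Lambda_{k+1}\ge2\Lambda_k>0$. The added terms have disjoint supports. Hence $\phi=\lim_k\phi_k$ is smooth, $1$-Lipschitz and non-polynomial. Whatever the later choices are,

$$|\phi(s)-\phi_{k-1}(s)|\le|s|\chi_{\{s\ge\Lambda_k\}}\le\Lambda_k^{-1/2}|s|^{3/2}.\tag{8.7}$$

Given $\phi_{k-1}$, we choose $g_k$, $\nu_k$ and $\Lambda_k$ in this order.

For an even integer $M$, consider the inputs $\xi^i=(\frac12+\frac i{2M})\mathbf e_1$, $0\le i\le M$. For a function with values $f_i$ at these inputs, define the seminorm

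$$[f]=\max_{0\le i<M}|f_{i+1}-f_i|+\sum_{i=1}^{M-1}|\Delta^2f_i|,\qquad\Delta^2f_i=f_{i+1}-2f_i+f_{i-1}.$$

If $\varrho$ is convex and $1$-Lipschitz, then $\Delta^2(\varrho\circ f)_i\ge-|\Delta^2f_i|$, a discrete form of Kato's inequality. The sum of the $\Delta^2(\varrho\circ f)_i$ telescopes and is at most $2\max_i|f_{i+1}-f_i|$. Therefore $[\varrho\circ f]\le3[f]$. Since $\phi_{k-1}(s)=\int(s-b)_+\phi_{k-1}''(b)\,db$, we obtain

$$[\phi_{k-1}\circ f]\le3V[f],\qquad V=\|\phi_{k-1}''\|_{L_1(\mathbb R)}.$$

Consider a network with activation $\phi_{k-1}$, size at most $k$, and any $\nu$. By positivity of $S_t$, the function $q(t,x)=[u(t,x;\cdot)]$ satisfies

$$\|q(t)\|\le\frac1{2M}+3V\int_0^t\|w_1(s)\|\,\|q(s)\|\,ds.$$

Its output $f$ thus obeys $[f]\le ke^{3Vk\sqrt T}/(2M)$. Fix $M$ so large that this is at most $n\beta T/8$.

Choose $g_k$ so that $g_k(1+i/M)$ equals $1/(2M)$ for odd $i$ and zero for even $i$, $0\le i\le M$. Put $\lambda=2\Lambda_k/\beta$, where $\Lambda_k$ will be large enough that $\lambda\ge\sqrt{2J}$. For the final activation $\phi$, formula (8.1) reads

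$$f_\lambda(s\mathbf e_1)=\frac{ns}\lambda+\frac{n\beta T}2g_k(2s)\qquad(1/2\le s\le1).$$

Hence $[f_\lambda]\ge(M-1)n\beta T/(2M)\ge n\beta T/4$, and $[f_\lambda-f]\ge n\beta T/8$ for every $f$ as above. Let $P$ be uniform on the points $\xi^i$. In this finite-dimensional setting, the seminorm is bounded by a multiple of the $L_2(P)$ norm. Thus

$$\|f_\lambda-f\|_{L_2(P)}\ge2\varepsilon_k,$$

where $\varepsilon_k>0$ depends neither on $\nu$ nor on $\Lambda_k$. Choose $0<\nu_k<1/k$ with $\omega(\nu_k)\le\varepsilon_k$.

Finally, compare two networks with coefficient $\nu_k$ and the same weights of size at most $k$, one with activation $\phi_{k-1}$ and the other with $\phi$. By (8.7), (2.2) and Gronwall's inequality, their outputs differ uniformly by at most $C_k\nu_k^{-1/8}\Lambda_k^{-1/2}$. Here $C_k$ depends only on $k$ and $T$, since both activations are $1$-Lipschitz and vanish at zero. Take $\Lambda_k$ so large that this difference is at most $\varepsilon_k$. Every element of $\mathscr F_{\nu_k}(k)$ then has $L_2(P)$ distance at least $\varepsilon_k\ge\omega(\nu_k)$ from $f_\lambda\in\mathscr F_0(n)$. □

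## 9 Conclusion

For every Lipschitz activation, the norm-bounded hypothesis sets of [8] converge to their diffusion-free counterparts, and diffusion enlarges them by at most $O(\nu^{1/4})$. With an arbitrarily small fixed relaxation of the norm bound, the two-sided mean square distance has exact order $\nu^{1/4}$ for ReLU, tanh and the logistic function. This order can fail without the relaxation, and no rate holds for all Lipschitz activations.

Several questions remain open. We do not know whether the logarithm in Theorem 1(iii) or the $\varepsilon$ in Theorem 1(iv) is necessary. For ReLU with $n'>n$, our lower bound on the two-sided distance comes from Theorem 2(i), so the one-sided estimate in Theorem 1(ii) might be improvable. For ReLU with $n'=n$, we have no upper bound matching $\nu^{1/5}$.

## References

1. Barron, A.R.: Universal approximation bounds for superpositions of a sigmoidal function. IEEE Trans. Inf. Theory **39**, 930–945 (1993)
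2. Chen, R.T.Q., Rubanova, Y., Bettencourt, J., Duvenaud, D.: Neural ordinary differential equations. Adv. Neural Inf. Process. Syst. **31** (2018)
3. Chen, Z.: Neural Hilbert ladders: multi-layer neural networks in function space. J. Mach. Learn. Res. **25** (2024). arXiv:2307.01177
4. E, W.: A proposal on machine learning via dynamical systems. Commun. Math. Stat. **5**, 1–11 (2017)
5. E, W., Wojtowytsch, S.: On the Banach spaces associated with multi-layer ReLU networks: function representation, approximation theory and gradient descent dynamics. CSIAM Trans. Appl. Math. **1**, 387–440 (2020)
6. Giles, M.B.: Multilevel Monte Carlo path simulation. Oper. Res. **56**, 607–617 (2008)
7. Heinrich, S.: Multilevel Monte Carlo methods. In: Large-Scale Scientific Computing. Lecture Notes in Computer Science, vol. 2179, pp. 58–67. Springer, Berlin (2001)
8. Honda, H.: Universal approximation property of a continuous neural network based on a nonlinear diffusion equation. Adv. Contin. Discrete Models **2023**, 43 (2023)
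9. Lions, J.L.: Perturbations Singulières dans les Problèmes aux Limites et en Contrôle Optimal. Springer, Berlin (1973)
10. Liu, H., Markowich, P.: Selection dynamics for deep neural networks. J. Differ. Equ. **269**, 11540–11574 (2020)
11. Nash, J.: Continuity of solutions of parabolic and elliptic equations. Am. J. Math. **80**, 931–954 (1958)
12. Wang, B., Yuan, B., Shi, Z., Osher, S.J.: ResNets ensemble via the Feynman–Kac formalism to improve natural and robust accuracies. Adv. Neural Inf. Process. Syst. **32** (2019)
13. Warga, J.: Optimal Control of Differential and Functional Equations. Academic Press, New York (1972)
14. On the convergence and size transferability of continuous-depth graph neural networks. Preprint (2025). arXiv:2510.03923
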